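# Sharp Bounds on Potential Outcome Rankings for Counterfactual Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment with $K$ actions reveals the distribution of each potential outcome, but not how the potential outcomes of one individual are ordered. Kawakami and Tian (2025) bounded the probability of a potential outcome ranking (PoR) and the probability of achieving the best potential outcome (PoB), and left sharp bounds open. We derive explicit sharp bounds for every $K$ and every partial ranking, with PoR and PoB as special cases. They tighten the earlier bounds by as much as $(K-2)/(K-1)$. We then show that the joint identified set of all $K$ PoB values is, up to closure, the core of an explicit supermodular function. We also reduce the question of whether the data determine a most probable ranking to polynomially many comparisons. Finally, we give estimators with simultaneous finite-sample guarantees.

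## Introduction

A decision-maker who chooses among actions $1,\dots,K$ may care about how the potential outcomes (POs) $Y_1,\dots,Y_K$ of an individual are ordered, and not only about their means. For this purpose Kawakami and Tian (2025) introduced

$$S_{PoR}(\boldsymbol r)=\mathbb P(Y_{r_1}>\dots>Y_{r_K}),\qquad S_{PoB}(k)=\mathbb P(Y_k>Y_j\text{ for all }j\ne k).$$

They identified both metrics under rank invariance, which places each individual at the same quantile under every action. Without that assumption, they combined two-action bounds through the Fréchet inequalities, and they posed sharp bounds as an open problem.

The two-action case is classical (Makarov 1981; Rüschendorf 1982) and has been applied to treatment effects by Fan and Park (2010), Mullahy (2017), and Fay et al. (2018). Recent sharp bounds cover supermodular and submodular functions of two POs (Kawakami and Tian 2026) and events that assign fixed values to several discrete POs (Shu and Li 2026). Multi-marginal optimal transport gives a general numerical formulation (Gao, Ge, and Qian 2025).

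In probability theory, Strassen (1965) and Fill and Machida (2001) studied when variables with given marginals can be ordered with probability one. Lai and Robbins (1976) and Lin, Sun, and Wang (2026) found extremal distributions of order statistics. In discrete choice, Natarajan, Song, and Teo (2009) studied choice probabilities under a joint distribution that maximizes the expected maximum utility. These works do not give the range of PoR or the set of possible PoB vectors.

We address two questions without rank invariance:

> (**Question 1**). *What is the exact range of the probability of a complete or partial ranking?*
>
> (**Question 2**). *When do the data determine the best action or the most probable ranking?*

This paper makes three contributions. Theorem 1 answers Question 1 for every partial ranking. Theorems 2 and 3 answer Question 2 for PoB and PoR, respectively. Theorem 4 gives estimators that need neither a bounded outcome nor an approximating grid. All proofs are in Appendix A.

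## Illustrating Example

**Clinical Scenario.** A recovery score is low, middle, or high when it lies in $(0,1)$, $(1,2)$, or $(2,3)$, and it is uniform within each band. Table 1 describes two trials.

| Trial | Treatment | Low | Middle | High |
|---|---|---|---|---|
| I | 1 | 0.5 | 0.5 | 0 |
| I | 2 | 0.5 | 0 | 0.5 |
| I | 3 | 0 | 0.5 | 0.5 |
| II | 1 and 2 | 0.3 | 0 | 0.7 |
| II | 3 and 4 | 0 | 1 | 0 |

*Table 1: Distribution of the score under each treatment.*

In Trial I, each of $Y_1>Y_2$, $Y_2>Y_3$, and $Y_1>Y_3$ can have probability $0.5$, and the earlier upper bound of $S_{PoR}(1,2,3)$ is $0.5$. Yet this ranking is impossible: a high $Y_2$ exceeds $Y_1$, and a low $Y_2$ is below $Y_3$.

In Trial II, the sharp PoB intervals are $[0,0.7]$ for treatments 1 and 2, and $[0,0.3]$ for treatments 3 and 4. These intervals do not exclude any treatment from having the largest PoB. Jointly, however, $S_{PoB}(1)+S_{PoB}(2)\ge0.7$. One of these two values is at least $0.35$, so treatments 3 and 4 are never optimal.

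## Notations and Backgrounds

Let $K\ge2$, $[K]=\{1,\dots,K\}$, and $x_+=\max\{x,0\}$. Let $\mathbb I$ be the indicator function, and write $p(A)=\sum_{k\in A}p_k$. The PO $Y_k$ has law $\mu_k$, cumulative distribution function (CDF) $F_k$, and survival function $\bar F_k=1-F_k$. Thresholds range over $[-\infty,\infty]$.

**Structural causal model (SCM).** We use the SCM $\mathcal M$ given by $Y:=f_Y(X,\xi_Y)$ and $X:=f_X(\xi_X)$, where $\xi_Y,\xi_X$ are exogenous and $X$ takes each value in $[K]$ with positive probability. Thus $Y_k=f_Y(k,\xi_Y)$.

**Assumption 1 (Continuity and no ties).** Each $F_k$ is continuous, and $\mathbb P(Y_i=Y_j)=0$ for $i\ne j$.

**Assumption 2 (Exogeneity).** $Y_k$ is independent of $X$ for each $k$.

Kawakami and Tian (2025) make these assumptions and also require differentiable CDFs. Under Assumption 2, $F_k=F_{Y\mid X=k}$ is identified. Under Assumption 1, the ranking $\boldsymbol R$ with $Y_{R_1}>\dots>Y_{R_K}$ is well defined.

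**Sharpness.** A *coupling* is a random vector with marginals $\mu_1,\dots,\mu_K$. Every coupling without ties arises from a model compatible with the data: take it as $\xi_Y$, let $f_Y(k,\cdot)$ select the $k$-th coordinate, and draw $X$ independently. The *identified set* of a quantity is its set of values over these couplings. Bounds are *sharp* if they equal the infimum and supremum of that set.

Identified sets of probability vectors are convex, since couplings can be mixed. They therefore contain the relative interior of their closure. Endpoints need not be attained, even for $K=2$; see Zhang and Richardson (2024) on attainability.

**Existing bounds.** Put $d_{ij}=\max_y\{F_i(y)-F_j(y)\}$.

**Proposition 1** (Kawakami and Tian 2025, Theorems 4 and 5). *We have $\sigma_L(\boldsymbol r)\le S_{PoR}(\boldsymbol r)\le\sigma_U(\boldsymbol r)$ and $\eta_L(k)\le S_{PoB}(k)\le\eta_U(k)$, where*

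$$\sigma_L(\boldsymbol r)=\Big(\sum_{k<K}d_{r_{k+1}r_k}-K+2\Big)_+,\qquad \sigma_U(\boldsymbol r)=1-\max_{k<K}d_{r_kr_{k+1}},$$

$$\eta_L(k)=\Big(\sum_{j\ne k}d_{jk}-K+2\Big)_+,\qquad \eta_U(k)=1-\max_{j\ne k}d_{kj}.$$

## Sharp Bounds of Ranking Probabilities

We treat PoR and PoB as instances of one quantity.

**Definition 1 (Partial ranking).** A partial ranking is the arc set $E$ of a directed acyclic graph on $[K]$. Its probability is

$$S(E)=\mathbb P\big(Y_i>Y_j\text{ for all }(i,j)\in E\big).$$

A path gives PoR and a star gives PoB. Other graphs express, for example, that given actions are the best three, with or without a specified order among them.

For the upper bound, define

$$U(E)=\min_{(c_1,\dots,c_m)}\ \min_{\infty=t_0\ge t_1\ge\dots\ge t_m=-\infty}\ \sum_{s=1}^m\{F_{c_s}(t_{s-1})-F_{c_s}(t_s)\},\tag{1}$$

where $(c_1,\dots,c_m)$ ranges over the directed paths of $E$, including single vertices. For the lower bound, define $L(E)=(1-D(E))_+$, where

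$$D(E)=\min\Big\{\sum_{k=1}^K\{F_k(a_k)+\bar F_k(b_k)\}:\ b_j\le a_i\text{ for all }(i,j)\in E\Big\}.\tag{2}$$

The minima exist by compactness and continuity.

**Theorem 1 (Sharp bounds of partial rankings).** *Under SCM $\mathcal M$ and Assumptions 1 and 2, for every partial ranking $E$, the closure of the identified set of $S(E)$ is $[L(E),U(E)]$.*

In particular, $S(E)$ is point identified exactly when $L(E)=U(E)$.

**Corollary 1 (Sharp bounds of PoR and PoB).** *Under the same assumptions, the sharp bounds of $S_{PoR}(\boldsymbol r)$ are $\sigma_L(\boldsymbol r)$ and*

$$\sigma_U^*(\boldsymbol r)=1-\max_{t_1\ge\dots\ge t_{K-1}}\sum_{k=1}^{K-1}\{F_{r_k}(t_k)-F_{r_{k+1}}(t_k)\}.\tag{3}$$

*The sharp bounds of $S_{PoB}(k)$ are*

$$\eta_L^*(k)=\max_y\Big\{\bar F_k(y)-\sum_{j\ne k}\bar F_j(y)\Big\}\quad\text{and}\quad\eta_U(k).\tag{4}$$

The bounds (4) can also be obtained by combining the two-action bounds with the extremal distributions of a maximum (Lai and Robbins 1976). That shortcut does not apply to PoR or to general $E$.

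Two of the four endpoints in Proposition 1 are thus always sharp. The other two can be nearly as loose as possible.

**Proposition 2 (Size of the improvement).** *For each $K$, the largest possible value of $\sigma_U-\sigma_U^*$ is $(K-2)/(K-1)$. The same holds for $\eta_L^*-\eta_L$. Both values are attained by smooth CDFs.*

## Decision-Making Using Sharp Bounds

A decision compares probabilities within the same model, so separate intervals do not suffice.

**Choosing an action by PoB.** For $A\subseteq[K]$, define

$$g(A)=\max_y\Big\{\max_{j\in[K]}\bar F_j(y)-\sum_{k\notin A}\bar F_k(y)\Big\}.\tag{5}$$

**Theorem 2 (Joint identified set of PoB).** *Under SCM $\mathcal M$ and Assumptions 1 and 2, the closure of the identified set of $(S_{PoB}(1),\dots,S_{PoB}(K))$ is*

$$\mathcal P=\{p\in\mathbb R^K:\ p([K])=1,\ \ p(A)\ge g(A)\text{ for all }A\subseteq[K]\}.$$

*The function $g$ is supermodular. The vertices of $\mathcal P$ are the vectors given by*

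$$p_{k_s}=g(\{k_1,\dots,k_s\})-g(\{k_1,\dots,k_{s-1}\}),\tag{6}$$

*where $(k_1,\dots,k_K)$ ranges over the orderings of $[K]$.*

The inequalities resemble those of Border (1991) for auctions, and cores describe identified sets in other models (Galichon and Henry 2011). For $K\le3$, the intervals (4) determine $\mathcal P$. Trial II shows that this fails for $K=4$.

Put $c^*=\max_{A\ne\emptyset}g(A)/|A|$.

**Corollary 2 (Optimal actions).** *Under the same assumptions:*

*(a) The worst-case regret of action $k$ is*

$$\max_{p\in\mathcal P}\big(\max_jp_j-p_k\big)=\big(\max_{j\ne k}\eta_U(j)-\eta_L^*(k)\big)_+.$$

*Action $k$ maximizes PoB in every compatible model exactly when this value is zero.*

*(b) Some $p\in\mathcal P$ has $p_k=\max_jp_j$ if and only if $\eta_U(k)\ge c^*$.*

*(c) Among random choices of action made independently of the POs, the largest guaranteed probability of selecting the individual's best action is $c^*$. It is achieved by choosing uniformly from a set $A$ that attains $c^*$.*

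In Trial II, each fixed treatment has guarantee $0$, whereas a fair coin between treatments 1 and 2 has guarantee $c^*=0.35$.

**Choosing a ranking by PoR.** Although there are $K!$ rankings, few of them matter. Let $\mathcal N(\boldsymbol r)$ consist of the rankings obtained from $\boldsymbol r$ by removing one action and reinserting it anywhere. This set has $(K-1)^2+1$ elements, including $\boldsymbol r$. Fix a median of each $F_k$, and let $\boldsymbol r^{med}$ order the actions by decreasing median, breaking ties arbitrarily.

**Theorem 3 (Identification of the most probable ranking).** *Under SCM $\mathcal M$ and Assumptions 1 and 2:*

*(a) If $\sigma_L(\boldsymbol r)>0$, then $\boldsymbol r\in\mathcal N(\boldsymbol r^{med})$. Moreover, in every compatible model,*

$$S_{PoR}(\boldsymbol r)-S_{PoR}(\boldsymbol r')\ge\sigma_L(\boldsymbol r)\quad\text{for all }\boldsymbol r'\notin\mathcal N(\boldsymbol r).$$

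*(b) A ranking $\boldsymbol r$ maximizes PoR in every compatible model if and only if $\sigma_L(\boldsymbol r)>0$ and $\inf\{S_{PoR}(\boldsymbol r)-S_{PoR}(\boldsymbol r')\}\ge0$ for all $\boldsymbol r'\in\mathcal N(\boldsymbol r)$. The infimum is over compatible models.*

*(c) Suppose the marginals are histograms on common bins $C_1<\dots<C_n$, with masses $m_{kq}=\mu_k(C_q)$. Relabel the actions so that $\boldsymbol r=(1,\dots,K)$. For $\boldsymbol r'\ne\boldsymbol r$, the infimum in (b) equals*

$$1-\max\Big(2x+\sum_{k,q,q'}z_{kqq'}\Big).$$

*The maximum is over nonnegative $x,v_{kq},z_{kqq'}$, where $z_{kqq'}=0$ unless $1\le k<K$ and $q\le q'$, subject to*

$$\begin{aligned}
&\sum_qv_{kq}=x,&&\sum_{q\le h}v_{r'_sq}\le\sum_{q\le h}v_{r'_{s+1}q}\quad(s<K,\ h\le n),\\
&x+\sum_{k,q,q'}z_{kqq'}\le1,\quad&&v_{kq}+\sum_{q'}(z_{kqq'}+z_{k-1,q'q})\le m_{kq}.
\end{aligned}\tag{7}$$

Hence the ranking with the best guaranteed PoR can be found among $O(K^2)$ candidates. For histograms, $O(K^4)$ linear programs with $O(Kn^2)$ variables decide whether some ranking is most probable in all compatible models.

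## Estimation of Bounds

Suppose we observe $n_k$ independent draws from each $\mu_k$, and let $N=\sum_kn_k$. Define $\hat U$, $\hat L$, and $\hat g$ by substituting the empirical CDFs $\hat F_k$ into (1), (2), and (5).

It suffices to use the pooled observations and $\pm\infty$ as thresholds. Rounding down to these points preserves both the constraints and the values of each $\hat F_k$. After sorting, the recursion (8) in Appendix A computes $\hat U(E)$ in $O((K+|E|)N)$ operations. Problem (2) becomes a minimum-weight closure problem, which one minimum cut solves (Picard 1976). For PoR and PoB, Corollary 1 applies directly.

**Theorem 4 (Finite-sample accuracy).** *Under SCM $\mathcal M$ and Assumptions 1 and 2, let $\alpha\in(0,1)$ and*

$$\epsilon_k=\frac{\sqrt{\log(2Kn_k^2/\alpha)}+\sqrt2}{\sqrt{n_k}},\qquad\delta=\Big(2\sum_k\epsilon_k^2\Big)^{1/2}.$$

*With probability at least $1-\alpha$, simultaneously for all $E$ and $A$,*

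$$|\hat U(E)-U(E)|,\quad|\hat L(E)-L(E)|,\quad|\hat g(A)-g(A)|\ \le\ 2\delta.$$

*For fixed $K$, these errors are also $\mathcal O_p(\sum_kn_k^{-1/2})$.*

Theorem 6 of Kawakami and Tian (2025), which estimates the bounds in Proposition 1, requires a bounded outcome and includes a grid error. With $n_k=N/K$, its sampling term is of order $K^{3/2}N^{-1/2}$. For fixed $\alpha$, ours is of order $K(\log N/N)^{1/2}$.

## Conclusion

We have determined the sharp bounds of PoR and PoB, and of every partial ranking, without rank invariance. We have also characterized the joint identified set of PoB and given exact criteria for when the data determine an optimal action or ranking.

We do not give a closed-form description of the joint identified set of all $K!$ PoR values. Our examples are exact calculations, and we have not evaluated the estimators on simulated or real data. Sharp bounds that combine experimental data with confounded observational data remain open.

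## Appendix A: Proofs

We begin with two lemmas. The first extends a partial construction to a coupling, and the second removes ties. Write $|\gamma|$ for the total mass of a measure $\gamma$.

**Lemma 1 (Completion).** *Let $\gamma_1,\dots,\gamma_h$ be measures on $\mathbb R^{J_1},\dots,\mathbb R^{J_h}$, where $J_s\subseteq[K]$ and $\sum_s|\gamma_s|\le1$. Let $\lambda_k$ be the sum of the $k$-th marginals of those $\gamma_s$ with $k\in J_s$, and suppose $\lambda_k\le\mu_k$ for all $k$. Then there are a coupling and disjoint events $B_s$ such that*

$$\mathbb P\big(B_s,\ (Y_k)_{k\in J_s}\in\cdot\big)=\gamma_s.$$

*If no $\gamma_s$ gives positive mass to ties, the coupling has no ties.*

*Proof.* Choose index $s$ with probability $|\gamma_s|$, and no index with the remaining probability. If $s$ is chosen, draw the coordinates in $J_s$ from $\gamma_s/|\gamma_s|$. Draw each unassigned coordinate $k$ independently from $(\mu_k-\lambda_k)/(1-|\lambda_k|)$.

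Coordinate $k$ is unassigned with probability $1-|\lambda_k|$, so its law is $\mu_k$. The independent draws are atomless and create no ties. ∎

**Lemma 2 (Removal of ties).** *Let $(Y_k)$ be a coupling, possibly with ties. Let $\rho$ be a random permutation with $Y_{\rho_1}\ge\dots\ge Y_{\rho_K}$ almost surely. Then the law of $\rho$ is a limit of laws of $\boldsymbol R$ under couplings without ties.*

*Proof.* Let $G=K^{-1}\sum_kF_k$. This is a continuous CDF whose law dominates $\mu_k/K$. Therefore $G(Y_k)$ has a density on $(0,1)$, and $G^{-1}(G(Y_k))=Y_k$ almost surely. The map $G$ preserves weak order, and the quantile function $G^{-1}$ is strictly increasing on $(0,1)$. We may thus assume that each $Y_k$ has a density $f_k$.

For $\tau>0$, set $Z_{\rho_s}=Y_{\rho_s}-s\tau$. The vector $Z$ has no ties, and its ranking is $\rho$. Let $f_{ks}$ be the density of $\mathbb P(\rho_s=k,\ Y_k\in\cdot)$. Then $Z_k$ has density $h_k(z)=\sum_sf_{ks}(z+s\tau)$. Translation is continuous in $L^1$, so $h_k\to f_k$ in $L^1$ as $\tau\to0$.

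Retain $Z$ with probability $\min_k\min\{1,f_k(Z_k)/h_k(Z_k)\}$. The retained measure has $k$-th marginal at most $\mu_k$. The discarded mass is at most $\sum_k\int(h_k-f_k)_+$, which tends to zero. Completing the retained measure by Lemma 1 proves the claim. ∎

### Proof of Theorem 1

By convexity, it suffices to show that both bounds are valid and sharp.

**Step 1: Validity.** Take a path and thresholds as in (1), and suppose $Y_{c_1}>\dots>Y_{c_m}$. Let $s$ be the first index with $Y_{c_s}>t_s$, which exists because $t_m=-\infty$. Then $Y_{c_s}\le t_{s-1}$. This is trivial if $s=1$, and otherwise follows from $Y_{c_s}<Y_{c_{s-1}}\le t_{s-1}$. A union bound over $s$ gives $S(E)\le U(E)$.

Now take thresholds as in (2). If $a_k<Y_k\le b_k$ for all $k$, then $Y_i>a_i\ge b_j\ge Y_j$ for all $(i,j)\in E$. A union bound gives $S(E)\ge1-D(E)$.

**Step 2: Sharpness of the upper bound.** Write $U=U(E)$ and assume $U>0$, since otherwise Step 1 suffices. Let $H_k(y)$ be the minimum in (1) restricted to paths starting at $k$, with $t_0=y$ in place of $t_0=\infty$. Then $H_k(-\infty)=0$ and $\min_kH_k(\infty)=U$. These functions have three further properties.

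1. $H_k(y)\le H_k(y')$ for $y\le y'$. Indeed, replace each threshold $t_s$ for $y'$ by $\min\{t_s,y\}$. No summand increases.
2. $H_k(y')\le H_k(y)+F_k(y')-F_k(y)$ for $y\le y'$. Indeed, raise $t_0$ from $y$ to $y'$.
3. $H_i\le H_j$ for $(i,j)\in E$. Indeed, prepend $i$ to a path starting at $j$, and give it the empty interval $(y,y]$.

By properties 1 and 2, $H_k$ is the continuous distribution function of a measure dominated by $\mu_k$. Let $V$ be uniform on $(0,U)$, and put $Z_k=\inf\{y:H_k(y)\ge V\}$. Then

$$U\,\mathbb P(Z_k\le y)=\min\{H_k(y),U\},$$

so $U$ times the law of $Z_k$ is dominated by $\mu_k$. By property 3, $Z_i\ge Z_j$ for all $(i,j)\in E$.

Apply Lemma 1 to $U$ times the law of $Z$. Let $\rho$ sort the resulting coupling in decreasing order, breaking ties by a fixed topological order of $E$. With probability at least $U$, this permutation places $i$ before $j$ for every $(i,j)\in E$. Lemma 2 gives $\sup S(E)\ge U$.

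For computation, note that $H_k=F_k$ if $k$ has no outgoing arc. Otherwise, conditioning on $t_1$ and $c_2$ gives

$$H_k(y)=F_k(y)+\min_{t\le y}\Big\{\min_{j:(k,j)\in E}H_j(t)-F_k(t)\Big\}.\tag{8}$$

On a path, this is the familiar recursion for queues in series (see Glynn and Whitt 1991).

**Step 3: Sharpness of the lower bound.** Fix $\epsilon>0$. Choose $-\infty=y_0<\dots<y_n=\infty$ so that each cell $C_q=(y_{q-1},y_q]$ has $m_{kq}:=\mu_k(C_q)\le\epsilon$ for all $k$.

Form a bipartite graph with nodes $(k,q)^-$ and $(k,q)^+$, each of capacity $m_{kq}$. Join $(i,q)^-$ to $(j,q')^+$ when $(i,j)\in E$ and $q<q'$. Each edge describes a violation of $E$. Call a nonnegative edge weighting *feasible* if the load at each node is at most its capacity. By the max-flow min-cut theorem (Ford and Fulkerson 1956), the largest total feasible weight equals the smallest total capacity of a vertex cover.

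*Every cover has capacity at least $D(E)-K\epsilon$.* Given a cover, let $q_k$ be the smallest $q$ such that $(k,q)^-$ is uncovered, with $q_k=n$ if there is none. Let $q'_k$ be the largest $q$ such that $(k,q)^+$ is uncovered, with $q'_k=0$ if there is none.

For $(i,j)\in E$ we have $q'_j\le q_i$, since otherwise an edge is uncovered. So $a_k=y_{q_k}$ and $b_k=y_{q'_k}$ are admissible in (2). The cover contains $(k,q)^-$ for all $q<q_k$ and $(k,q)^+$ for all $q>q'_k$. Its capacity is therefore at least

$$\sum_k\{F_k(a_k)-\epsilon+\bar F_k(b_k)\}\ge D(E)-K\epsilon.$$

After scaling down, there is thus a feasible weighting of total weight

$$w=\min\{1,(D(E)-K\epsilon)_+\}.$$

Among these weightings, choose one that maximizes the weighted sum of $q'-q$ over edges. Let $\alpha_{kq}$ and $\beta_{kq}$ be its loads at $(k,q)^-$ and $(k,q)^+$.

*The two copies of a cell together use at most its mass:*

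$$\alpha_{kq}+\beta_{kq}\le m_{kq}.\tag{9}$$

This is immediate if either load is zero, so suppose both are positive. Every $(k,h)^-$ with $h<q$ is full, since otherwise moving some weight from $(k,q)^-$ to $(k,h)^-$ would increase the objective. Likewise, every $(k,h)^+$ with $h>q$ is full. Since $E$ has no loops, each edge involves action $k$ at most once. Consequently,

$$1\ge w\ge\sum_h(\alpha_{kh}+\beta_{kh})\ge(1-m_{kq})+\alpha_{kq}+\beta_{kq},$$

which proves (9).

To each edge of positive weight, associate its weight times $\mu_i(\cdot\mid C_q)\otimes\mu_j(\cdot\mid C_{q'})$. By (9), Lemma 1 applies to these measures. It yields a coupling without ties that violates $E$ with probability at least $w$. Letting $\epsilon\to0$ gives $\inf S(E)\le L(E)$. ∎

### Proof of Corollary 1

For PoR, take $E=\{(r_k,r_{k+1}):k<K\}$. Any subpath in (1) is represented by the full path, with the earlier thresholds equal to $\infty$ and the later ones equal to $-\infty$. Regrouping the sum gives (3).

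In (2), it is optimal to take $b_{r_1}=\infty$, $a_{r_K}=-\infty$, and $b_{r_{k+1}}=a_{r_k}$. The problem then separates, giving $D(E)=\sum_{k<K}(1-d_{r_{k+1}r_k})$. Hence $L(E)=\sigma_L(\boldsymbol r)$.

For PoB, take $E=\{(k,j):j\ne k\}$. Paths have at most two vertices, so $U(E)=\eta_U(k)$. In (2), it is optimal to take $b_k=\infty$, and $a_j=-\infty$ and $b_j=a_k$ for $j\ne k$. This gives (4), where the maximum is nonnegative because $y=\infty$ is allowed. ∎

### Proof of Proposition 2

For PoR, let $d=\max_kd_{r_kr_{k+1}}$. Then $\sigma_U=1-d$ and $\sigma_U^*\ge(1-(K-1)d)_+$. For PoB, let $d=\max_{j\ne k}(1-d_{jk})$. Then $\eta_L^*\le1-d$ and $\eta_L\ge(1-(K-1)d)_+$. In both cases the gap is at most

$$\min\{(K-2)d,\ 1-d\}\le\frac{K-2}{K-1}.$$

For attainment, let $\phi_q$ be a probability law on $(q-1,q)$ with a smooth, compactly supported density.

For PoR, take $\mu_k=(K-1)^{-1}\sum_{q\in[K]\setminus\{K+1-k\}}\phi_q$ and $\boldsymbol r=(1,\dots,K)$. Then $d_{ij}=1/(K-1)$ for all $i<j$, so $\sigma_U=(K-2)/(K-1)$. The thresholds $t_k=K-k$ for $1\le k<K$ make every summand in (1) zero, so $\sigma_U^*=0$.

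For PoB, take $\mu_1=\{\phi_1+(K-2)\phi_3\}/(K-1)$ and $\mu_j=\phi_2$ for $j>1$. Every coupling has $S_{PoB}(1)=(K-2)/(K-1)$. However, $d_{j1}=(K-2)/(K-1)$ for all $j>1$, so $\eta_L(1)=0$. ∎

### Proof of Theorem 2

Write $\bar F_*=\max_j\bar F_j$. From (5), $g\ge0$, $g(\emptyset)=0$, and $g([K])=1$.

**Necessity.** If the largest PO exceeds $y$, then either $R_1\in A$ or $Y_k>y$ for some $k\notin A$. Hence

$$\bar F_*(y)\le\mathbb P(\max_kY_k>y)\le\mathbb P(R_1\in A)+\sum_{k\notin A}\bar F_k(y).$$

So every compatible PoB vector lies in the closed set $\mathcal P$.

**Sufficiency.** Let $p\in\mathcal P$, so that $p\ge0$. Using the constraint for $A=\{k:p_k\le\bar F_k(y)\}$ gives

$$\sum_k\min\{p_k,\bar F_k(y)\}\ge\bar F_*(y)\quad\text{for all }y.\tag{10}$$

Let $\nu_k\le\mu_k$ be the upper part of $\mu_k$ of mass $p_k$. Its survival function is $\min\{p_k,\bar F_k\}$. Draw $(J,M)$ with $\mathbb P(J=k,\ M\in\cdot)=\nu_k$. We construct a coupling whose maximum is $Y_J=M$.

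Fix $j$, and set $Y_j=M$ on $\{J=j\}$. If $p_j<1$, let $P_j$ be the conditional CDF of $M$ given $J\ne j$, and let $Q_j$ be the CDF of $(\mu_j-\nu_j)/(1-p_j)$. Both are continuous. By (10),

$$(1-p_j)(1-Q_j)=\bar F_j-\min\{p_j,\bar F_j\}\le\sum_{k\ne j}\min\{p_k,\bar F_k\}=(1-p_j)(1-P_j).$$

Thus $Q_j\ge P_j$. On $\{J\ne j\}$, set $Y_j=Q_j^{-1}(P_j(M))$, which is at most $M$. The law of $Y_j$ is then $\nu_j+(\mu_j-\nu_j)=\mu_j$.

We can sort this coupling by a permutation $\rho$ with $\rho_1=J$. By Lemma 2, $p$ lies in the closure of the identified set.

**Supermodularity.** Let $y_A$ and $y_B$ attain $g(A)$ and $g(B)$. By symmetry, assume $y_A\le y_B$. Evaluating (5) at $y_A$ for $A\cup B$, and at $y_B$ for $A\cap B$, gives

$$g(A\cup B)+g(A\cap B)\ge g(A)+g(B)+\sum_{k\in B\setminus A}\{\bar F_k(y_A)-\bar F_k(y_B)\}\ge g(A)+g(B).$$

Shapley (1971) proved that, for a supermodular $g$ with $g(\emptyset)=0$, the vertices of $\{p:p([K])=g([K]),\ p(A)\ge g(A)\text{ for all }A\}$ are exactly the vectors (6). ∎

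### Proof of Corollary 2

Directly from (5), $g(\{k\})=\eta_L^*(k)$ and $1-g([K]\setminus\{j\})=\eta_U(j)$.

(a) For $j\ne k$, every $p\in\mathcal P$ satisfies $p_j-p_k\le\eta_U(j)-\eta_L^*(k)$. A vertex (6) with $k$ first and $j$ last attains equality.

For (b) and (c), we use the following procedure. Suppose $x(A)\ge g(A)$ for all $A$, and call $A$ *tight* if equality holds. By supermodularity, unions of tight sets are tight. Given $T\subseteq[K]$, lower the coordinates in $T$ one at a time, each as far as the inequalities allow. Each lowered coordinate belongs to a tight set, which remains tight afterwards. At the end, some tight set therefore contains $T$.

(b) If $p\in\mathcal P$ and $p_k=\max_jp_j$, then $\eta_U(k)\ge p_k\ge p(A)/|A|\ge g(A)/|A|$ for all nonempty $A$.

Conversely, suppose $\eta_U(k)\ge c^*$. Apply the procedure to the constant vector with entries $\eta_U(k)$, taking $T=[K]\setminus\{k\}$. At the end, either $[K]$ or $T$ is tight. In both cases the entries sum to one, because $g(T)+\eta_U(k)=1$. The resulting vector lies in $\mathcal P$, and its $k$-th entry is largest.

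(c) A uniform choice from $A$ succeeds with probability $p(A)/|A|\ge g(A)/|A|$. Conversely, apply the procedure to the constant vector with entries $c^*$, taking $T=[K]$. This gives $p\in\mathcal P$ with all entries at most $c^*$. Against this $p$, no random choice does better than $c^*$. ∎

### Proof of Theorem 3

(a) Take optimal thresholds in (2) for the path $\boldsymbol r$, and put $e_k=F_k(a_k)+\bar F_k(b_k)$. Then $\sum_ke_k=1-\sigma_L(\boldsymbol r)<1$. In particular $a_k<b_k$ for every $k$. The intervals $I_k=(a_k,b_k]$ are therefore disjoint and ordered according to $\boldsymbol r$.

At most one action has $e_k\ge1/2$. For every other action, $F_k(a_k)<1/2<F_k(b_k)$, so its median lies in $I_k$. Thus $\boldsymbol r$ and $\boldsymbol r^{med}$ agree after one action is deleted, which means $\boldsymbol r\in\mathcal N(\boldsymbol r^{med})$.

Let $W$ count the actions with $Y_k\notin I_k$. If $W=0$, then $\boldsymbol R=\boldsymbol r$. If $W=1$, then $\boldsymbol R\in\mathcal N(\boldsymbol r)$. For $\boldsymbol r'\notin\mathcal N(\boldsymbol r)$, it follows that

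$$\mathbb I(\boldsymbol R=\boldsymbol r)-\mathbb I(\boldsymbol R=\boldsymbol r')\ge1-W,$$

the case $W\ge2$ being trivial. Take expectations and use $\mathbb E[W]=\sum_ke_k$.

(b) If $\boldsymbol r$ is always most probable, its probability is always at least $1/K!$. Since $\sigma_L$ is sharp by Corollary 1, $\sigma_L(\boldsymbol r)>0$. The condition on $\mathcal N(\boldsymbol r)$ is clearly necessary. Sufficiency follows from (a).

(c) Given a coupling without ties, put $x=\mathbb P(\boldsymbol R=\boldsymbol r')$ and $v_{kq}=\mathbb P(\boldsymbol R=\boldsymbol r',\ Y_k\in C_q)$. Let $z_{kqq'}$ be the probability that all of the following hold:

- $\boldsymbol R\notin\{\boldsymbol r,\boldsymbol r'\}$;
- $k$ is the first index with $Y_k<Y_{k+1}$;
- $Y_k\in C_q$ and $Y_{k+1}\in C_{q'}$.

These values satisfy (7), and $S_{PoR}(\boldsymbol r)-S_{PoR}(\boldsymbol r')=1-2x-\sum z_{kqq'}$.

Conversely, take a solution of (7). If $x>0$, draw bin indices from the distributions $(v_{kq}/x)_q$ by applying their quantile functions to one uniform variable. Place all coordinates at the same uniformly distributed relative position within their bins. By (7), they are weakly ordered according to $\boldsymbol r'$. Give this measure mass $x$.

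For each $(k,q,q')$, similarly place $Y_k$ in $C_q$ and $Y_{k+1}$ in $C_{q'}$ at the same uniform relative position. Then $Y_k\le Y_{k+1}$. Give this measure mass $z_{kqq'}$.

By (7), Lemma 1 completes these measures to a coupling. Sort it by a permutation $\rho$ that equals $\boldsymbol r'$ on the first piece and places $k+1$ before $k$ on the piece $(k,q,q')$. Then

$$\mathbb P(\rho=\boldsymbol r)-\mathbb P(\rho=\boldsymbol r')\le1-2x-\sum z_{kqq'}.$$

Lemma 2 completes the proof. ∎

### Proof of Theorem 4

We use a square-root form of the Chernoff bound, as in Okamoto (1958). Let $\hat\theta$ be a binomial proportion with $n$ trials and mean $\theta$. Since the Kullback–Leibler divergence dominates the squared Hellinger distance,

$$\mathbb P\big(|\hat\theta^{1/2}-\theta^{1/2}|>c\big)\le2e^{-nc^2}.$$

Split the line into $n_k$ intervals of $\mu_k$-mass $1/n_k$. Apply this inequality, with $c^2=\log(2Kn_k^2/\alpha)/n_k$, to each of the at most $n_k^2$ nonempty unions of consecutive cells. Any interval $I$ lies between two such unions, possibly empty, whose masses differ by at most $2/n_k$. Let $\hat\mu_k$ be the empirical law. A union bound shows that, with probability at least $1-\alpha$,

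$$\big|\hat\mu_k(I)^{1/2}-\mu_k(I)^{1/2}\big|\le\epsilon_k\quad\text{for all }k\text{ and all intervals }I.\tag{11}$$

Each of $U(E)$, $D(E)$, and

$$1-g(A)=\min_{j,y}\Big\{F_j(y)+\sum_{k\notin A}\bar F_k(y)\Big\}$$

is a minimum of sums of interval probabilities. The family of sums does not depend on the distributions, and each action appears at most twice in a sum. By (11) and the Euclidean triangle inequality, the square root of any such sum changes by at most $\delta$ when the empirical laws are substituted.

The same bound holds after taking minima and truncating at one. Since $|u-v|\le2|\sqrt u-\sqrt v|$ on $[0,1]$, the first claim follows.

Finally, in each sum an action contributes either one interval or at most two half-lines. Every error is therefore at most $2\sum_k\sup_y|\hat F_k(y)-F_k(y)|$. This is $\mathcal O_p(\sum_kn_k^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. ∎
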